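# A Short Proof That Greedy Sampling Is Efficient for RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) is often modeled as a KL-regularized contextual bandit with pairwise comparisons. For general preferences, the main theorem of Wu, Shi, Yang and Shen (2025) states that greedy sampling has regret $O(e^\eta d\log(NT/\delta))$. Here $1/\eta$ is the regularization strength, and $d$ and $N$ are the eluder dimension and the size of the model class. We give a short proof built from a Taylor expansion of the scalar exponential, one supermartingale, and Jensen's inequality. It needs no stability estimate for best responses and no pointwise confidence bound. It also yields the factor $e^\eta$ exactly as stated, whereas the earlier proofs give $\eta^3e^{9\eta}$ and $\eta e^\eta$ for large $\eta$. The Bradley–Terry and offline theorems follow with little extra work.

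## 1 Introduction

In RLHF, a language model is improved using comparisons between its responses, while a Kullback–Leibler (KL) penalty keeps it near a reference policy. Most algorithms with guarantees for this problem rely on optimism or pessimism (Xiong et al., 2024; Ye et al., 2024; Zhao et al., 2025b). Wu et al. (2025) showed that neither is needed. Playing the equilibrium of the maximum likelihood estimate (MLE) already gives logarithmic regret, even when preferences do not come from a reward.

Two steps account for most of the length of the known analyses.

The first bounds the regret of one round by a squared estimation error. Wu et al. use two successive best responses, a mean value argument over Gibbs policies, and a perturbation bound for those policies. The most direct later analysis that we know is that of Wang et al. (2026). It writes the regret as a KL divergence to the best response and controls this divergence through curvature and likelihood-ratio bounds.

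The second step sums the errors. Regret is an expectation, while the eluder dimension concerns sequences of points. The usual route builds pointwise confidence bounds from the observed sequence, and then needs a second concentration inequality to return to expectations.

We shorten both steps as follows:

> ***Compare normalizing constants instead of policies, and evaluate the eluder dimension on fresh samples instead of the observed ones.***

The contributions are these.

- **A short proof of the main theorem.** The regret of one round is the log-ratio of two normalizing constants, and Taylor's formula bounds it directly. One supermartingale controls the expected errors of the MLE. Jensen's inequality then sums them.
- **The bound at its stated strength.** A two-line tournament inequality removes the remaining factor of $\eta$. The final bound has explicit constants and holds for all horizons at once.
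- **The companion theorems.** With one more lemma, we also recover the online Bradley–Terry theorem and both offline theorems of Wu et al.

Appendices B and C.1 contain the entire proof of the main theorem. It uses no lemma from the papers above, apart from the existence of the equilibrium that defines the algorithm.

## 2 Problem Formulation and Preliminaries

We use the setting of Wu et al. (2025). Contexts $x\in\mathcal X$ are drawn independently from $d_0$, and a policy $\pi$ assigns to each context a distribution on actions $\mathcal A$. A reference policy $\pi_0$ and a number $\eta>0$ are fixed. Policies range over the set $\Pi$ of those with the same support as $\pi_0$.

**Preference model.** The learner submits a triple $z=(x,a^1,a^2)$ and observes $y\sim\mathrm{Ber}(P^*(z))$, where $y=1$ means that $a^1$ wins.

**Definition 1 (General Preference Model).** A preference model is a function $P:\mathcal X\times\mathcal A\times\mathcal A\to[0,1]$ with
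$$P(x,a,b)+P(x,b,a)=1. \tag{1}$$

**Definition 2 (Bradley–Terry Model).** For a reward $R:\mathcal X\times\mathcal A\to[0,1]$, let $D_R(x,a,b)=R(x,a)-R(x,b)$. The Bradley–Terry (BT) model is the case $P^*=\sigma(D_{R^*})$, where $\sigma(u)=1/(1+e^{-u})$.

**Notation.** A policy in an argument of $P$ denotes an average, as in $P(x,a,\pi)=\mathbb E_{b\sim\pi(\cdot|x)}P(x,a,b)$. By (1),
$$P(x,\pi,\pi)=\tfrac12\qquad\text{for every }P\text{ and }\pi. \tag{2}$$
We abbreviate $\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi'(\cdot|x))$ to $\mathrm{KL}(\pi,\pi'|x)$. We write $\mu_\pi$ for the law of $(x,a^1,a^2)$ when $x\sim d_0$ and, independently given $x$, $a^1\sim\pi$ and $a^2\sim\pi_0$.

**Learning objective.** A preference model $P$ defines the zero-sum game
$$J_P(\pi,q)=\mathbb E_{x\sim d_0}\big[P(x,\pi,q)-\eta^{-1}\mathrm{KL}(\pi,\pi_0|x)+\eta^{-1}\mathrm{KL}(q,\pi_0|x)\big].$$
This game has a unique Nash equilibrium, in which both players use the same policy $\pi^P$ (Munos et al., 2024; Ye et al., 2024). By (2), its value is $1/2$. The suboptimality of a policy is therefore
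$$\Delta_{\mathrm{GP}}(\pi)=\tfrac12-\min_{q\in\Pi}J_{P^*}(\pi,q).$$
In the BT model it is $\Delta_{\mathrm{BT}}(\pi)=\max_qJ_{\mathrm{BT}}(q)-J_{\mathrm{BT}}(\pi)$, where
$$J_{\mathrm{BT}}(\pi)=\mathbb E_{x\sim d_0}\big[\mathbb E_{a\sim\pi}R^*(x,a)-\eta^{-1}\mathrm{KL}(\pi,\pi_0|x)\big].$$
In either model, the regret of $\hat\pi_1,\dots,\hat\pi_T$ is $\mathrm{Regret}(T)=\sum_{t\le T}\Delta(\hat\pi_t)$.

## 3 Properties of the Greedy Policy

For $f:\mathcal X\times\mathcal A\to[0,1]$, define the normalizing constant and the Gibbs policy
$$Z_f(x)=\mathbb E_{a\sim\pi_0}e^{\eta f(x,a)},\qquad \pi_f(a|x)=\pi_0(a|x)\,e^{\eta f(x,a)}/Z_f(x).$$
Note that $Z_f\ge1$ and $\pi_f\le e^\eta\pi_0$. The following fact is classical.

**Proposition 1 (Gibbs Variational Formula).** For each $x$,
$$\max_q\big\{\mathbb E_{a\sim q}f(x,a)-\eta^{-1}\mathrm{KL}(q,\pi_0|x)\big\}=\eta^{-1}\log Z_f(x),$$
and $\pi_f(\cdot|x)$ is the only maximizer. In particular, $\pi^P=\pi_f$ for $f(x,a)=P(x,a,\pi^P)$.

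The next lemma contains everything we need about the game. Its right side measures the error under the distribution from which the online algorithm samples.

**Lemma 1.** Let $\kappa=\min\{1,\eta/2\}\,e^\eta$. For every preference model $P$, the policy $\pi=\pi^P$ satisfies
$$\Delta_{\mathrm{GP}}(\pi)\le\kappa\;\mathbb E_{\mu_\pi}\big[(P-P^*)^2\big].$$

Both statements are proved in Appendix B.

## 4 Greedy Sampling for Online Learning

### 4.1 Algorithm Design

The learner is given a class $\mathcal P$ of preference models or, in the BT case, a class $\mathcal R$ of $[0,1]$-valued rewards. We analyze the algorithm of Wu et al. without modification.

> **Algorithm 1 (online greedy sampling).** Set $\hat\pi_1=\pi_0$. For $t=1,2,\dots$:
>
> 1. Draw $z_t\sim\mu_t:=\mu_{\hat\pi_t}$ and observe $y_t$.
> 2. Let $\hat P_t\in\mathcal P$ maximize $L_t(P)=\prod_{i\le t}P(z_i)^{y_i}(1-P(z_i))^{1-y_i}$. In the BT case, let $\hat R_t\in\mathcal R$ maximize $L_t(\sigma(D_R))$.
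> 3. Set $\hat\pi_{t+1}=\pi^{\hat P_t}$. In the BT case, set $\hat\pi_{t+1}=\pi_{\hat R_t}$.

### 4.2 Theoretical Analysis

**Assumption 1.** The class $\mathcal P$ has finite size $N_{\mathcal P}$ and contains $P^*$.

**Definition 3 (Eluder Dimension).** For $\lambda>0$ and a class $\mathcal F$ of real functions on triples,
$$d(\mathcal F,\lambda,T)=\sup_{z_1,\dots,z_T}\sum_{t=1}^T\min\left\{1,\ \sup_{F,F'\in\mathcal F}\frac{(F-F')^2(z_t)}{\lambda+\sum_{i<t}(F-F')^2(z_i)}\right\}.$$
We set $d_{\mathrm{GP}}(\mathcal P,\lambda,T)=d(\mathcal P,\lambda,T)$ and $d_{\mathrm{BT}}(\mathcal R,\lambda,T)=d(\{D_R:R\in\mathcal R\},\lambda,T)$.

These are the dimensions of Wu et al., with the indices written out as in Wang et al. (2026).

**Theorem 1 (Online, General Preference Model).** Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$ and all $\lambda>0$, Algorithm 1 satisfies
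$$\mathrm{Regret}_{\mathrm{GP}}(T)\le\tfrac12+\kappa\,\big(1+\lambda+2\log(N_{\mathcal P}/\delta)\big)\,d_{\mathrm{GP}}(\mathcal P,\lambda,T).$$
In particular, for $\lambda\le\log(N_{\mathcal P}T/\delta)$,
$$\mathrm{Regret}_{\mathrm{GP}}(T)\le\tfrac12+5\,e^\eta\,d_{\mathrm{GP}}(\mathcal P,\lambda,T)\log(N_{\mathcal P}T/\delta).$$

The second bound is Theorem 1 of Wu et al., for the range of $\lambda$ fixed in their Appendix D.1.

The term $1/2$ pays for the first round, which their $O(\cdot)$ leaves implicit. Some such term is necessary, since $\mathcal P=\{P^*\}$ has dimension zero while $\pi_0$ may be suboptimal. It disappears if $\hat\pi_1$ is the equilibrium of any member of $\mathcal P$.

**Proof sketch.** Let $h_t=(\hat P_{t-1}-P^*)^2$. By Lemma 1, round $t\ge2$ costs at most $\kappa\,\mathbb E_{\mu_t}h_t$. The square root of the likelihood ratio gives a supermartingale, which shows that $\sum_{i<t}\mathbb E_{\mu_i}h_t\le2\log(N_{\mathcal P}/\delta)$ for all $t$. Now freeze the run and insert new independent points $z_t'\sim\mu_t$ into Definition 3. In the ratio belonging to $h_t$, the numerator and denominator are independent, so Jensen's inequality bounds $\sum_t\mathbb E_{\mu_t}h_t$. Appendix C.1 gives the complete proof. ∎

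The same argument applies to the BT model.

**Assumption 2.** The class $\mathcal R$ has finite size $N_{\mathcal R}$ and contains $R^*$.

**Theorem 2 (Online, Bradley–Terry Model).** Let Assumption 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$ and all $\lambda>0$, Algorithm 1 satisfies
$$\mathrm{Regret}_{\mathrm{BT}}(T)\le1+\tfrac12e^\eta\big(4+\lambda+52\log(N_{\mathcal R}/\delta)\big)\,d_{\mathrm{BT}}(\mathcal R,\lambda,T).$$

For $\lambda=O(\log(N_{\mathcal R}T/\delta))$, this gives Theorem 2 of Wu et al., again with the stated factor $e^\eta$. The proof is in Appendix C.2.

## 5 Greedy Sampling for Offline Learning

### 5.1 Algorithm Design

The learner receives $m$ independent labeled triples. In each, $x\sim d_0$ and the actions are drawn independently from behavior policies $\nu^1$ and $\nu^2$. The learner runs steps 2 and 3 of Algorithm 1 once and outputs the resulting policy $\hat\pi$.

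### 5.2 Theoretical Analysis

**Definition 4 (Data Coverage).** The coverage coefficient of the reference policy is
$$C=\sup_{x,a^1,a^2}\frac{\pi_0(a^1|x)\,\pi_0(a^2|x)}{\nu^1(a^1|x)\,\nu^2(a^2|x)}.$$

**Theorem 3 (Offline, General Preference Model).** Under Assumption 1, if $m\ge\eta e^{2\eta}C\log(N_{\mathcal P}/\delta)/\varepsilon$, then $\Delta_{\mathrm{GP}}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.

**Theorem 4 (Offline, Bradley–Terry Model).** Under Assumption 2, if $m\ge13\,\eta e^{\eta}C\log(N_{\mathcal R}/\delta)/\varepsilon$, then $\Delta_{\mathrm{BT}}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.

The corresponding theorems of Wu et al. have the larger prefactors $8\eta(e^{2\eta}+4\eta^2e^{8\eta})$ and $6\eta e^{2\eta+1}$. The proofs are in Appendix D.

## 6 Related Works

**Theoretical tools.** The eluder dimension is due to Russo and Van Roy (2013). Jin et al. (2021) prove a summation bound of the same shape as our Lemma 3, using a dimension defined on distributions. Lemma 3 works with the pointwise dimension by means of a ghost sample, which is a standard device. Lemma 2 is the usual Hellinger analysis of maximum likelihood (Zhang, 2006; Agarwal et al., 2020), reproved for completeness. Inequality (5) is the easy half of the score condition for tournaments of Landau (1953) and Moon (1963). See Thörnblad (2016) for tournament kernels.

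**RLHF with the BT model.** Xiong et al. (2024) analyzed the KL-regularized objective. Zhao et al. (2025a) showed that suboptimality is quadratic in the reward error, and Zhao et al. (2025b) obtained logarithmic regret with optimism. The interpolation between rewards in Lemma 4 comes from this line of work.

**RLHF with the general preference model.** The game was formulated by Munos et al. (2024) and studied statistically by Ye et al. (2024). The algorithms and the form of all four theorems are due to Wu et al. (2025). Lee et al. (2026) obtain a quadratic gap bound for generalized bilinear preferences by using skew-symmetry to cancel a first-order term, and we use the same cancellation. Zhang et al. (2026) use a related one for offline games.

The closest work is Wang et al. (2026). They prove Lemma 1 with $2\eta e^\eta$ in place of $\kappa$, and our identity (3) is equivalent to their KL expression for the gap. They also use expected-error bounds like Lemma 2 to obtain a different guarantee, which is free of the eluder dimension but carries a factor $\eta e^{3\eta}$. What we add is the scalar Taylor argument, the use of the tournament inequality to remove $\eta$, and the summation through Lemma 3.

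## 7 Conclusion

The regret bound for greedy sampling follows from three short lemmas: the gap of a greedy policy is quadratic in the error under its own sampling distribution, the MLE is accurate under the earlier sampling distributions, and the eluder dimension connects the two. Only the second lemma involves a failure probability.

## Appendix A. Discussions

### A.1 Limitations

As in Wu et al., the classes are finite and realizable, and the MLE and the equilibrium are computed exactly. We do not claim that the factor $e^\eta$ is optimal.

### A.2 Comparison to Related Works

The table compares proofs of the online bound for general preferences. We write $d=d_{\mathrm{GP}}$ and $\ell=\log(N_{\mathcal P}T/\delta)$, take $\eta\ge1$, and omit constants and the first round.

| | Wu et al. (2025) | Wang et al. (2026) | This paper |
|---|---|---|---|
| One round | two best responses, value decomposition, policy perturbation, ratio bounds | KL to the best response, curvature of KL, ratio bounds | Taylor's formula for $e^{\eta u}$, with (5) to remove $\eta$ |
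| Estimation | in-sample error, confidence sets, pointwise widths | pointwise widths | one supermartingale |
| Summation | expected widths bounded by $d$ without a separate argument | second concentration inequality | Jensen's inequality |
| Bound derived | $\eta^3e^{9\eta}d\,\ell$ | $\eta e^\eta(d+\log\frac1\delta)\,\ell$ | $e^\eta d\,\ell$ |

The estimation and summation entries for Wang et al. follow the outline of their eluder argument, which they give for reward feedback after their Corollary 1.

## Appendix B. Proofs for the Greedy Policy

**Proof of Proposition 1.** The expression being maximized equals $\eta^{-1}\log Z_f(x)-\eta^{-1}\mathrm{KL}(q,\pi_f|x)$. The last claim holds, for $d_0$-almost every $x$, because $\pi^P$ is a best response to itself. ∎

**Proof of Lemma 1.** Fix $x$ and drop it from the notation. Put $f=P(\cdot,\pi)$, $f^*=P^*(\cdot,\pi)$, $Z=Z_f$ and $Z^*=Z_{f^*}$. Then $\pi=\pi_f$, and (2) gives $\mathbb E_\pi f=\mathbb E_\pi f^*=\frac12$.

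By (1), $\frac12-P^*(\pi,q)=\mathbb E_qf^*-\mathbb E_\pi f$. Proposition 1 then shows that the gap at $x$ is
$$\max_q\big\{\mathbb E_qf^*-\eta^{-1}\mathrm{KL}(q,\pi_0)\big\}-\big\{\mathbb E_\pi f-\eta^{-1}\mathrm{KL}(\pi,\pi_0)\big\}=\frac1\eta\log\frac{Z^*}{Z}. \tag{3}$$

Since $f$ and $f^*$ take values in $[0,1]$, Taylor's formula gives
$$e^{\eta f^*}-e^{\eta f}\le\eta e^{\eta f}(f^*-f)+\tfrac12\eta^2e^\eta(f^*-f)^2.$$
Average this over $\pi_0$. The linear term becomes $\eta Z\,\mathbb E_\pi[f^*-f]=0$, so
$$\frac1\eta\log\frac{Z^*}{Z}\le\frac{Z^*-Z}{\eta Z}\le\frac{\eta e^\eta}{2Z}\,\mathbb E_{\pi_0}(f^*-f)^2\le\frac{\eta e^\eta}{2Z}\,\mathbb E_{a\sim\pi_0,\,b\sim\pi}(P^*-P)^2(a,b). \tag{4}$$
The last step is Jensen's inequality. By (1), $(P^*-P)^2$ is symmetric in $a$ and $b$. The lemma therefore follows by averaging over $x$, once we know that $Z\ge\max\{1,\eta/2\}$.

We already have $Z\ge1$. For $s\ge0$, let $S=\{a:f(a)\le s\}$. By (1),
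$$\tfrac12\pi(S)^2=\mathbb E_{a,b\sim\pi}\big[P(a,b)\mathbf 1_S(a)\mathbf 1_S(b)\big]\le\mathbb E_\pi[f\mathbf 1_S]\le s\,\pi(S). \tag{5}$$
Thus $\pi(f\le s)\le2s$, and
$$\frac1Z=\mathbb E_\pi e^{-\eta f}=\int_0^\infty\eta e^{-\eta s}\,\pi(f\le s)\,ds\le\frac2\eta.\qquad∎$$

## Appendix C. Proofs for Online Greedy Sampling

### C.1 General Preference Model

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_tM_t\ge c)\le1/c$ for every $c>0$.

**Lemma 2.** Let Assumption 1 hold. Suppose that, given the past, $z_t$ has law $\mu_t$ and then $y_t\sim\mathrm{Ber}(P^*(z_t))$. With probability at least $1-\delta$, the MLE satisfies
$$\sum_{i\le t}\mathbb E_{\mu_i}\big[(\hat P_t-P^*)^2\big]\le2\log(N_{\mathcal P}/\delta)\qquad\text{for all }t.$$
Here $\mathbb E_{\mu_i}$ integrates over the argument $z$ only.

**Proof.** For $u,v\in[0,1]$,
$$\sqrt{uv}+\sqrt{(1-u)(1-v)}\le\sqrt{1-(u-v)^2}\le1-\tfrac12(u-v)^2. \tag{6}$$
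To see the first inequality, write $u=\sin^2\theta$ and $v=\sin^2\phi$ with $\theta,\phi\in[0,\pi/2]$. The left side is $\cos(\theta-\phi)$, and $u-v=\sin(\theta-\phi)\sin(\theta+\phi)$.

For a fixed $P\in\mathcal P$, define
$$M_t(P)=\sqrt{\frac{L_t(P)}{L_t(P^*)}}\;\exp\Big(\frac12\sum_{i\le t}\mathbb E_{\mu_i}(P-P^*)^2\Big).$$
Round $t$ multiplies the square root by a factor whose mean over $y_t$ is the left side of (6), with $u=P(z_t)$ and $v=P^*(z_t)$. Averaging also over $z_t$, this mean is at most
$$1-\tfrac12\mathbb E_{\mu_t}(P-P^*)^2\le\exp\big(-\tfrac12\mathbb E_{\mu_t}(P-P^*)^2\big).$$
Hence $M_t(P)$ is a nonnegative supermartingale with $M_0(P)=1$.

By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $M_t(P)\le N_{\mathcal P}/\delta$ for all $t$ and all $P\in\mathcal P$. Take $P=\hat P_t$, for which the square root is at least $1$, and take logarithms. ∎

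The next lemma concerns fixed distributions and fixed functions, so it has no exceptional event.

**Lemma 3.** Let $\mu_1,\dots,\mu_T$ be distributions on triples, and let $h_t=(F_t-F_t')^2$ with $F_t,F_t'\in\mathcal F$. Suppose that $h_t\le B$ and $\sum_{i<t}\mathbb E_{\mu_i}h_t\le\beta$ for every $t$. Then, for every $\lambda>0$,
$$\sum_{t\le T}\mathbb E_{\mu_t}h_t\le(B+\lambda+\beta)\,d(\mathcal F,\lambda,T).$$

**Proof.** Draw independent points $z_t'\sim\mu_t$ and put $S_t=\sum_{i<t}h_t(z_i')$. The ratio $h_t(z_t')/(B+\lambda+S_t)$ is at most $1$ and at most $h_t(z_t')/(\lambda+S_t)$. It is therefore at most the $t$-th summand of Definition 3 for the sequence $z_1',\dots,z_T'$. Since $S_t$ is independent of $z_t'$ and $\mathbb ES_t\le\beta$, Jensen's inequality gives
$$d(\mathcal F,\lambda,T)\ge\sum_t\mathbb E\frac{h_t(z_t')}{B+\lambda+S_t}=\sum_t\mathbb E_{\mu_t}h_t\cdot\mathbb E\frac1{B+\lambda+S_t}\ge\frac{\sum_t\mathbb E_{\mu_t}h_t}{B+\lambda+\beta}.\qquad∎$$

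**Proof of Theorem 1.** Fix a run of the algorithm in the event of Lemma 2. This fixes all the distributions $\mu_t$ and all the estimates $\hat P_t$. Set $h_1=0$ and $h_t=(\hat P_{t-1}-P^*)^2$ for $t\ge2$. The hypotheses of Lemma 3 hold with $B=1$ and $\beta=2\log(N_{\mathcal P}/\delta)$.

Since $J_{P^*}(\pi_0,q)\ge0$ for all $q$, the first round costs at most $1/2$. Lemmas 1 and 3 now give
$$\mathrm{Regret}_{\mathrm{GP}}(T)\le\tfrac12+\kappa\sum_{t\le T}\mathbb E_{\mu_t}h_t\le\tfrac12+\kappa\,(1+\lambda+\beta)\,d_{\mathrm{GP}}(\mathcal P,\lambda,T).$$

For the second bound, note that $\kappa\le e^\eta$. If $N_{\mathcal P}=1$ then $d_{\mathrm{GP}}=0$, and otherwise $1\le2\log(N_{\mathcal P}T/\delta)$, so $1+\lambda+\beta\le5\log(N_{\mathcal P}T/\delta)$. ∎

If instead $\hat\pi_1=\pi^{P}$ for some $P\in\mathcal P$, taking $h_1=(P-P^*)^2$ removes the term $1/2$.

### C.2 The Bradley–Terry Model

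Only Lemma 1 needs a replacement.

**Lemma 4.** Let $R$ be a $[0,1]$-valued reward, and put $\pi=\pi_R$ and $h=(D_R-D_{R^*})^2$. Then
$$\text{(a)}\quad\Delta_{\mathrm{BT}}(\pi)\le\tfrac12e^\eta\,\mathbb E_{\mu_\pi}h,\qquad\qquad\text{(b)}\quad\Delta_{\mathrm{BT}}(\pi)\le\tfrac14\eta e^\eta\,\mathbb E_{\mu_{\pi_0}}h.$$

**Proof.** Fix $x$ and put $g=R^*-R$, so that $h(a,b)=(g(a)-g(b))^2$. For $s\in[0,1]$, let $q_s$ and $Z_s$ be the Gibbs policy and normalizing constant of $R+sg=(1-s)R+sR^*$.

The function $\psi(s)=\log Z_s$ has $\psi'(0)=\eta\,\mathbb E_\pi g$ and $\psi''(s)=\eta^2\mathrm{Var}_{q_s}(g)$. By Proposition 1 and Taylor's formula, the gap at $x$ is
$$\frac{\psi(1)-\psi(0)-\psi'(0)}{\eta}=\eta\int_0^1(1-s)\,\mathrm{Var}_{q_s}(g)\,ds. \tag{7}$$

(a) We have $Z_s\ge1$, and $Z_s\ge e^{-\eta s}Z_0$ because $g\ge-1$. Hence $Z_s\ge Z_s^{1-s}\ge e^{-\eta s(1-s)}Z_0^{1-s}$. Using $R^*\le1$,
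$$q_s\le\frac{\pi_0\,e^{\eta(1-s)R}\,e^{\eta s}}{Z_s}\le e^{\eta s(2-s)}\,\pi^{1-s}\pi_0^{\,s}\le e^{\eta s(2-s)}(\pi+\pi_0).$$
With $c=\mathbb E_\pi g$, it follows that
$$\mathrm{Var}_{q_s}(g)\le e^{\eta s(2-s)}\big(\mathbb E_\pi(g-c)^2+\mathbb E_{\pi_0}(g-c)^2\big)=e^{\eta s(2-s)}\,\mathbb E_{a\sim\pi,\,b\sim\pi_0}h(a,b).$$
Insert this into (7), use $\eta\int_0^1(1-s)e^{\eta s(2-s)}ds=(e^\eta-1)/2$, and average over $x$.

(b) Since $q_s\le e^\eta\pi_0$, we have $\mathrm{Var}_{q_s}(g)\le e^\eta\,\mathrm{Var}_{\pi_0}(g)=\frac12e^\eta\,\mathbb E_{a,b\sim\pi_0}h(a,b)$. Insert this into (7) and average over $x$. ∎

**Proof of Theorem 2.** Each $D_R$ takes values in $[-1,1]$, where $\sigma'\ge e/(1+e)^2>26^{-1/2}$. Therefore
$$(D_R-D_{R^*})^2\le26\,\big(\sigma(D_R)-P^*\big)^2. \tag{8}$$
Apply Lemma 2 to the class $\{\sigma(D_R):R\in\mathcal R\}$ and fix a run in its event. By (8), the functions $h_1=0$ and $h_t=(D_{\hat R_{t-1}}-D_{R^*})^2$, $t\ge2$, satisfy the hypotheses of Lemma 3 with $B=4$ and $\beta=52\log(N_{\mathcal R}/\delta)$. The first round costs at most $1$. Lemma 4(a) and Lemma 3 bound the sum of the others. ∎

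## Appendix D. Proofs for Offline Greedy Sampling

**Proof of Theorems 3 and 4.** Apply Lemma 2 with every $\mu_i$ equal to the law of the data. In the BT case use the class $\{\sigma(D_R):R\in\mathcal R\}$ and write $\hat P=\sigma(D_{\hat R})$. Let $N$ be $N_{\mathcal P}$ or $N_{\mathcal R}$, as appropriate. By Definition 4, with probability at least $1-\delta$,
$$\mathbb E_{\mu_{\pi_0}}(\hat P-P^*)^2\le\frac{2C\log(N/\delta)}{m}.$$

For general preferences, Lemma 1 with $\kappa\le\eta e^\eta/2$ and $\hat\pi\le e^\eta\pi_0$ gives
$$\Delta_{\mathrm{GP}}(\hat\pi)\le\frac{\eta e^{2\eta}\,C\log(N_{\mathcal P}/\delta)}{m}.$$
For the BT model, Lemma 4(b) and (8) give
$$\Delta_{\mathrm{BT}}(\hat\pi)\le\frac{13\,\eta e^\eta\,C\log(N_{\mathcal R}/\delta)}{m}.$$
Each bound is at most $\varepsilon$ for the stated $m$. ∎
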